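# BROYDEN'S METHOD ATTAINS THE OPTIMAL LINEAR RATE IN HILBERT SPACE FOR RELATIVE INITIAL ERRORS UP TO 1/3

Claude

*Autonomous unpublished manuscript*

Broyden's method is studied at a regular root of an operator with Lipschitz-continuous derivative. The error of the initial approximation of the derivative need not be compact. Let $\varepsilon$ be the norm of the relative initial error. For $\varepsilon\le 1/3$ we prove local convergence with R-factor at most $\varepsilon$. In the worst case, no method whose steps are combinations of preconditioned residuals does better. In this bound on the factor, the norm may be replaced by the essential norm. Local convergence is proved for all $\varepsilon<3/4$. Affine examples show that the factor can exceed $\varepsilon$ for $1/2<\varepsilon<1$ and that convergence can fail for $\varepsilon=5/6$.

Key words: Broyden's method, linear convergence rate, essential norm, Krylov subspaces.

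## 1. Introduction

This paper concerns the speed of Broyden's method [2] in those Hilbert space problems for which superlinear convergence cannot be expected. Let $X,Y$ be real Hilbert spaces, and let $\hat x$ be a root of $F:X\to Y$ at which the derivative $F'_{\hat x}$ has a bounded inverse. With $(y\otimes z)x=\langle z,x\rangle y$, the method reads

$$x_{i+1}=x_i+p_i,\qquad p_i=-B_i^{-1}Fx_i,\qquad B_{i+1}=B_i+\frac{Fx_{i+1}\otimes p_i}{\|p_i\|^2}. \tag{1.1}$$

We measure the quality of $B_i$ by the relative error

$$E_i=(F'_{\hat x})^{-1}B_i-I,$$

and the speed of convergence by the R-factor $\limsup_i\|x_i-\hat x\|^{1/i}$.

Local linear convergence goes back to Dennis [4], and superlinear convergence in finite dimensions to Broyden, Dennis and Moré [3]. Sachs [14] obtained the superlinear rate in Hilbert space when $E_1$ is a Hilbert–Schmidt operator. Griewank [7] showed that compactness suffices (see also Kelley and Sachs [8]), and he bounded the asymptotic linear rate in terms of the essential norm of the initial error.

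For noncompact $E_1$, the estimates for (1.1) that we know of treat one step at a time. If $F$ is affine and $\|E_1\|\le\varepsilon$, then $\|E_i\|\le\varepsilon$ for all $i$, and therefore

$$\|x_{i+1}-\hat x\|\le\frac{\varepsilon}{1-\varepsilon}\,\|x_i-\hat x\|. \tag{1.2}$$

This gives convergence for $\varepsilon<1/2$. The same relation, with the Frobenius norm, underlies the explicit rates of Lin, Ye and Zhang [10, Lemma 1]. Variants with a line search are treated by Deuflhard, Freund and Walter [5].

However, (1.2) holds just as well if $B_1$ is never updated. On the other hand, Sachs [14, Theorem 3.1] showed that the updates have an effect without any compactness: the quotients $(x_{i+1}-\hat x)/\|x_i-\hat x\|$ tend to zero weakly. This leads to our question. *When convergence is superlinear only in this weak sense, do the updates gain anything in norm, and how much?*

For $\varepsilon\le1/3$ they gain as much as any method can. Put

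$$\rho(\varepsilon)=\begin{cases}\varepsilon, & 0\le\varepsilon\le 1/3,\\[1mm] \left(\dfrac{4\varepsilon^3}{27(1-\varepsilon)^2}\right)^{1/4}, & 1/3\le\varepsilon<1.\end{cases} \tag{1.3}$$

This function is continuous and increasing, and $\rho(3/4)=1$. In the third section we show that, for a Lipschitz-continuous derivative and $\|E_1\|\le\varepsilon<3/4$, the method converges locally with R-factor at most $\rho(\varepsilon)$. The constants do not depend on the spaces, so the estimate holds uniformly for families of discretizations. In the bound on the R-factor, $\varepsilon$ can be replaced by the essential norm of $E_1$. For GMRES, insensitivity of the linear rate to compact perturbations is known, see Nevanlinna [12] and Blechta [1].

The fourth section contains lower bounds. No method that combines the preconditioned residuals $B_1^{-1}Fx_j$ has a worst-case factor below $\varepsilon$. Thus for $\varepsilon\le1/3$ Broyden's method is optimal, although it uses no line search, minimizes no residual and does not know $\varepsilon$. Some restriction on $\varepsilon$ is necessary: the method is not optimal for $1/2<\varepsilon<1$, and it can fail to converge for $\varepsilon=5/6$. We do not determine the exact worst-case factor for $\varepsilon>1/3$, nor the exact limit of convergence between $3/4$ and $5/6$. The last section treats operator equations with a noncompact linearization.

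The proof is a quantitative form of an idea of Gay [6], see also O'Leary [13]. For affine problems in finite dimensions, two Broyden steps lower the dimension of a Krylov space by one. We replace the dimension by the volume of a long Krylov sequence, and we control this volume by an inequality for polynomials without zeros in the unit disc.

## 2. Estimates for Krylov sequences

We write $\|u_1\wedge\dots\wedge u_l\|$ for the volume spanned by $u_1,\dots,u_l$, i.e. the square root of their Gram determinant. For $E\in B(X,X)$ and $x\in X$ let

$$\delta_j(E,x)=\min\{\|\pi(E)x\|:\ \pi \text{ a real monic polynomial of degree } j\}.$$

Thus $\delta_0=\|x\|$, and $\delta_j$ is the distance of $E^jx$ from the span of $x,\dots,E^{j-1}x$. For $l\ge1$ define

$$V_l(E,x)=\prod_{j=0}^{l-1}\delta_j=\|x\wedge Ex\wedge\dots\wedge E^{l-1}x\|,\qquad W_l(E,x)=\prod_{j=0}^{l-1}\delta_j\delta_{j+1}.$$

For $x\neq0$ we have

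$$W_l=V_l^2\,\frac{\delta_l}{\|x\|},\qquad \frac{V_{l+1}^2}{\|x\|^2}=W_l\,\frac{\delta_l}{\|x\|}. \tag{2.1}$$

The first property below is the invariance of Krylov spaces under feedback, familiar from control theory.

**Lemma 2.1.** (i) *If $\tilde E=E+x\otimes z$, then $\tilde E^jx-E^jx$ lies in the span of $x,\dots,E^{j-1}x$. In particular, $\delta_j(\tilde E,x)=\delta_j(E,x)$.*

(ii) *If $T$ commutes with $E$, then $\delta_j(E,Tx)\le\|T\|\,\delta_j(E,x)$.*

(iii) *On the set $\|E\|\le M$, $\|x\|\le M$, the function $\delta_j$ is Lipschitz-continuous, with a constant depending only on $j$ and $M$.*

**Proof.** Part (i) follows by induction, and (ii) from the definition.

For (iii), suppose first that $x,\dots,E^{j-1}x$ are independent. The minimizing polynomial is then the characteristic polynomial of the compression of $E$ to their span. If they are dependent, a minimizer is the minimal polynomial of $x$ times a power of the variable. In both cases all zeros have modulus at most $M$. Hence the minimum can be taken over a fixed set of polynomials with bounded coefficients, and (iii) follows. ∎

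For $0<\varepsilon<1$, $N\ge0$ and $M\ge1$, let $\mathcal C(\varepsilon,N,M)$ be the set of all $E\in B(X,X)$ such that

$$\|E\|\le M,\qquad \|(I+E)^{-1}\|\le M,\qquad \operatorname{rank}(E-E^0)\le N\ \text{ for some $E^0$ with }\|E^0\|\le\varepsilon .$$

A linear map $T$ on an $l$-dimensional space multiplies $l$-dimensional volumes by $\operatorname{vol}T$, the product of its singular values. The restriction of $E\in\mathcal C(\varepsilon,N,M)$ to such a space has at most $N$ singular values above $\varepsilon$. Therefore

$$\|Eu_1\wedge\dots\wedge Eu_l\|\le (M/\varepsilon)^N\varepsilon^l\,\|u_1\wedge\dots\wedge u_l\|. \tag{2.2}$$

Similarly, let $S,T$ be complex matrices of the same size with $\operatorname{rank}(S-T)\le n$ and $\|Tu\|\ge\gamma\|u\|$ for all $u$, where $\gamma>0$. Then

$$\operatorname{vol}S\le(1+\|S-T\|/\gamma)^n\operatorname{vol}T. \tag{2.3}$$

Indeed, $S=(I+(S-T)T^+)T$ with the pseudoinverse $T^+$, and the first factor has at most $n$ singular values above $1$.

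The next lemma describes what is gained by an update.

**Lemma 2.2.** *Let $E\in\mathcal C(\varepsilon,N,M)$, $p\ne0$ and $\tilde E=E(I-p\otimes p/\|p\|^2)$. Then, for all $l\ge1$,*

$$V_l(\tilde E,\tilde EEp)\le(M/\varepsilon)^N\varepsilon^l\,\frac{V_{l+1}(E,p)}{\|p\|}, \tag{2.4}$$

$$\delta_{l-1}(\tilde E,\tilde EEp)\le M\,\delta_l(E,p). \tag{2.5}$$

**Proof.** Put $x=Ep$, so that $\tilde E=E-x\otimes p/\|p\|^2$. Lemma 2.1(i) gives

$$x\wedge\tilde Ex\wedge\dots\wedge\tilde E^{l-1}x=Ep\wedge E^2p\wedge\dots\wedge E^lp .$$

Apply $\tilde E$ to every factor. The left side then has norm $V_l(\tilde E,\tilde Ex)$. On the right, the projection onto $p^\perp$ produces the volume $V_{l+1}(E,p)/\|p\|$, and (2.2) accounts for the subsequent application of $E$. This proves (2.4).

Let $\pi$ be a minimizer for $\delta_l(E,p)$. By Lemma 2.1(i), $\pi(E)p=\pi(0)p+\tilde\pi(\tilde E)x$ for a monic $\tilde\pi$ of degree $l-1$. Since $\tilde Ep=0$, we obtain $\tilde\pi(\tilde E)\tilde Ex=\tilde E\pi(E)p$, which implies (2.5). ∎

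The denominator in (1.2) comes from the operator $(I+E_i)^{-1}$. We shall see that this operator can enlarge $V_l$ substantially only if $\delta_l/\delta_0$ is small, in which case (2.4) compensates for the loss. The balance between the two effects is given by the following inequality, which is the source of (1.3).

**Lemma 2.3.** *Let $0<\varepsilon<1$. Let $q$ be a real polynomial of degree at most $l$ with $q(0)=1$ and without zeros in the closed unit disc. Then*

$$\min_{|z|=1}|q(z)|\le\frac{(1+\varepsilon)^{1/2}}{(1-\varepsilon^2)^{3/2}}\left(\frac{\rho(\varepsilon)}{\varepsilon}\right)^{2l}q(-\varepsilon)^2 .$$

**Proof.** We use the Szegő recursion and the Bernstein–Szegő formula [15, Sections 1.5 and 1.7]. Write $q_j^*(z)=z^jq_j(1/z)$. There are $\alpha_0,\dots,\alpha_{l-1}\in(-1,1)$ such that the recursion

$$q_0=1,\qquad q_{j+1}=q_j-\alpha_jzq_j^*,\qquad q_{j+1}^*=zq_j^*-\alpha_jq_j$$

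ends with $q_l=q$, and the mean value of $|q|^{-2}$ on the unit circle is $\prod_j(1-\alpha_j^2)^{-1}$. Hence the minimum $\mu$ of $|q|$ on the circle satisfies $\mu^2\le\prod_j(1-\alpha_j^2)$.

Put $b_j=q_j^*(-\varepsilon)/q_j(-\varepsilon)$ and $u_j=-\varepsilon b_j$. Then

$$b_0=1,\qquad b_{j+1}=\frac{u_j-\alpha_j}{1-\alpha_ju_j}\in(-1,1),\qquad q(-\varepsilon)=\prod_{j=0}^{l-1}(1-\alpha_ju_j).$$

Solving for $\alpha_j$ gives $\alpha_j=(u_j-b_{j+1})/(1-u_jb_{j+1})$. With $t_j=b_j^2$ and the Cauchy–Schwarz inequality we obtain

$$\frac{1-\alpha_j^2}{(1-\alpha_ju_j)^4}=\frac{(1-t_{j+1})(1+\varepsilon b_jb_{j+1})^2}{(1-\varepsilon^2t_j)^3}\le\frac{(1-t_{j+1})(1+\varepsilon t_j)(1+\varepsilon t_{j+1})}{(1-\varepsilon^2t_j)^3}.$$

We multiply these inequalities and drop the factor $(1-\varepsilon^2t_l)^3/(1+\varepsilon t_l)\le1$. This yields

$$\frac{\mu^2}{q(-\varepsilon)^4}\le\frac{1+\varepsilon}{(1-\varepsilon^2)^3}\prod_{j=1}^{l}h(t_j),\qquad h(t)=\frac{(1-t)(1+\varepsilon t)^2}{(1-\varepsilon^2t)^3}.$$

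It remains to show that $h\le(\rho(\varepsilon)/\varepsilon)^4$ on $[0,1]$. If $\varepsilon\le1/3$, then $1-2\varepsilon\ge3\varepsilon^2$, and the inequality of the arithmetic and geometric means gives

$$(1-t)(1+\varepsilon t)^2\le\bigl(1-\tfrac13(1-2\varepsilon)t\bigr)^3\le(1-\varepsilon^2t)^3 .$$

If $\varepsilon\ge1/3$, we apply the same inequality to the three terms in

$$1-\varepsilon^2t=\varepsilon(1-t)+\tfrac12(1-\varepsilon)(1+\varepsilon t)+\tfrac12(1-\varepsilon)(1+\varepsilon t).$$

This gives $h(t)\le4/(27\varepsilon(1-\varepsilon)^2)$, as required. ∎

**Lemma 2.4.** *Let $0<\varepsilon<\varepsilon'<1$ and $\lambda=\rho(\varepsilon')^2/\varepsilon'$. There is a constant $c$, depending only on $\varepsilon,\varepsilon',N,M$, such that*

$$W_l(E,x)\le c\,\lambda^l\,V_l(E,(I+E)x)^2$$

*for all $E\in\mathcal C(\varepsilon,N,M)$, $x\in X$ and $l\ge1$.*

**Proof.** We may assume that $x,\dots,E^lx$ are independent, since otherwise $W_l=0$. Let $v_1,\dots,v_{l+1}$ be their Gram–Schmidt orthonormalization.

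Let $H$ and $J$ be the $(l+1)\times l$ matrices which represent $E$ and $I$ on the span of $v_1,\dots,v_l$. The matrix $H$ is of Hessenberg form, and the product of its subdiagonal entries is $\delta_l(E,x)/\|x\|$. Moreover,

$$V_l(E,(I+E)x)=\operatorname{vol}(J+H)\,V_l(E,x). \tag{2.6}$$

Let $H^0$ be the $l\times l$ compression of $E^0$ to the same span, and let $\bar H^0$ be $H^0$ with a zero row appended. Then $H-\bar H^0$ has rank at most $N+1$ and norm at most $M+1$. Since $\|H^0\|\le\varepsilon<\varepsilon'$, the polynomial

$$q(z)=\det(I-zH^0/\varepsilon')$$

has no zeros in the closed unit disc. Note that $|q(z)|=\operatorname{vol}(J-z\bar H^0/\varepsilon')$.

Let $|z|=1$. The last $l$ rows of $J-zH/\varepsilon'$ form a triangular matrix, and deleting a row does not increase the volume. Together with (2.3) for $\gamma=1-\varepsilon/\varepsilon'$, this gives

$$(\varepsilon')^{-l}\,\frac{\delta_l(E,x)}{\|x\|}\le\operatorname{vol}(J-zH/\varepsilon')\le c_1|q(z)|.$$

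Since $J+H$ is bounded below by $1/M$, (2.3) also gives

$$|q(-\varepsilon')|=\operatorname{vol}(J+\bar H^0)\le c_2\operatorname{vol}(J+H).$$

Here $c_1,c_2$ depend only on $\varepsilon,\varepsilon',N,M$. Lemma 2.3, applied with $\varepsilon'$, now yields

$$\frac{\delta_l(E,x)}{\|x\|}\le c\,\lambda^l\,\bigl(\operatorname{vol}(J+H)\bigr)^2 .$$

Multiply by $V_l(E,x)^2$ and use (2.1) and (2.6). ∎

## 3. Linear rate of convergence

We make the following assumption.

**(A)** $F\hat x=0$, $F$ is Fréchet-differentiable in the open ball $U$ of radius $R$ about $\hat x$, the operator $A=F'_{\hat x}$ has a bounded inverse, and $\|A^{-1}F'_x-I\|\le\|x-\hat x\|/R$ for $x\in U$.

If the derivative is Lipschitz-continuous near a regular root, then (A) holds for some $R>0$. For affine $F$ with invertible derivative it holds with $R=\infty$. If the iteration reaches a root, we continue it as a constant sequence.

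For iterates in $U$ put

$$a_i=-A^{-1}Fx_i,\qquad e_i=\frac{p_i}{\|p_i\|},\qquad d_i=\frac{A^{-1}(Fx_{i+1}-Fx_i)-p_i}{\|p_i\|}.$$

Then (1.1) becomes

$$(I+E_i)p_i=a_i,\qquad a_{i+1}=E_ip_i-\|p_i\|d_i, \tag{3.1}$$

$$E_{i+1}=E_i-\frac{a_{i+1}\otimes p_i}{\|p_i\|^2}=E_i(I-e_i\otimes e_i)+d_i\otimes e_i. \tag{3.2}$$

The mean value theorem gives

$$\|d_i\|\le R^{-1}\max\{\|x_i-\hat x\|,\|x_{i+1}-\hat x\|\},\qquad \tfrac12\|x_i-\hat x\|\le\|a_i\|\le\tfrac32\|x_i-\hat x\|. \tag{3.3}$$

We first estimate the effect of a block of steps.

**Lemma 3.1.** *Let $0<\varepsilon<1$ and $\kappa>\rho(\varepsilon)$. There exist $n\in\mathbb N$ and $\theta\in(0,1]$, depending only on $\varepsilon,\kappa,N,M$, with the following property. If $E_i\in\mathcal C(\varepsilon,N,M)$ and $\|d_i\|\le\theta$ for $k\le i<k+n$, then*

$$\|a_{k+n}\|\le\kappa^n\|a_k\|.$$

**Proof.** We may assume that $k=1$ and that none of the $a_i$ in question vanishes. Relations (3.1) and (3.2) are preserved if all $a_i,p_i$ are multiplied by a common positive factor, so we may take $\|a_1\|=1$. By (3.1),

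$$\|a_{i+1}\|\le M(M+1)\|a_i\|. \tag{3.4}$$

Fix $\varepsilon'\in(\varepsilon,1)$ and $\kappa'$ with $\rho(\varepsilon')<\kappa'<\kappa$. We shall choose integers $l$ and $m$, put $n=2m+2l$, and choose $\theta$ last. Constants denoted by $c$ depend only on $\varepsilon,\varepsilon',N,M$. The constants in the $O$-terms may also depend on $\kappa',l,m$.

Let $\tilde E_i=E_i(I-e_i\otimes e_i)$. From (3.1), (3.2) and (3.4) we get $E_{i+1}=\tilde E_i+O(\theta)$ and

$$(I+E_{i+1})a_{i+2}=E_{i+1}a_{i+1}+O(\theta)=\tilde E_iE_ip_i+O(\theta). \tag{3.5}$$

The first form of (3.2) and Lemma 2.1(i) give, for all $j$,

$$\delta_j(E_{i+2},a_{i+2})=\delta_j(E_{i+1},a_{i+2}). \tag{3.6}$$

*Decrease of $W_l$.* Apply Lemma 2.4 to $(E_{i+1},a_{i+2})$. By (3.5), (3.6) and Lemma 2.1(iii), and then by (2.4) and (2.1),

$$\begin{aligned}W_l(E_{i+2},a_{i+2})&\le c\lambda^l\,V_l(\tilde E_i,\tilde E_iE_ip_i)^2+O(\theta)\\ &\le c\lambda^l\varepsilon^{2l}\,W_l(E_i,p_i)\,\frac{\delta_l(E_i,p_i)}{\|p_i\|}+O(\theta).\end{aligned}$$

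A second application of Lemma 2.4 gives $W_l(E_i,p_i)\le c\lambda^lV_l(E_i,a_i)^2$. By Lemma 2.1(ii),

$$\frac{\delta_l(E_i,p_i)}{\|p_i\|}\le M(M+1)\frac{\delta_l(E_i,a_i)}{\|a_i\|}.$$

Since $\lambda\varepsilon\le\rho(\varepsilon')^2$, we conclude with (2.1) that

$$W_l(E_{i+2},a_{i+2})\le c\,\rho(\varepsilon')^{4l}\,W_l(E_i,a_i)+O(\theta). \tag{3.7}$$

The constant $c$ is independent of $l$, so we can fix $l$ with $c\rho(\varepsilon')^{4l}\le(\kappa')^{4l}$. We have $W_l(E_1,a_1)\le M^{l^2}$, and $m$ applications of (3.7) give

$$W_l(E_{2m+1},a_{2m+1})\le M^{l^2}(\kappa')^{4lm}+O(\theta).$$

The left side is a product of $2l$ factors $\delta_j$. Hence, for some $j\in\{0,\dots,l\}$,

$$\delta_j(E_{2m+1},a_{2m+1})\le M^{l/2}(\kappa')^{2m}+O(\theta^{1/(2l)}). \tag{3.8}$$

*Passage from $\delta_j$ to the residual.* For $1\le\nu\le l$, relations (3.5), (3.6), (2.5) and Lemma 2.1 give

$$\delta_{\nu-1}(E_{i+2},a_{i+2})\le M\delta_{\nu-1}(\tilde E_i,\tilde E_iE_ip_i)+O(\theta)\le M^3\delta_\nu(E_i,a_i)+O(\theta).$$

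We apply this $j$ times, starting from (3.8), and arrive at a bound for $\delta_0=\|a_{2m+2j+1}\|$. For the remaining $2(l-j)$ steps we use (3.4). The result is

$$\|a_{n+1}\|\le C_l(\kappa')^{2m}+O(\theta^{1/(2l)}),$$

where $C_l$ depends only on $l$ and $M$. Choose $m$ so that the first term is at most $\frac12\kappa^{2m+2l}$. Then choose $\theta$ so that the second term obeys the same bound. ∎

**Theorem 3.2.** *Let $0\le\varepsilon<3/4$ and $\rho(\varepsilon)<\kappa<1$. There exist $\eta,C>0$, depending only on $\varepsilon$ and $\kappa$, such that the following holds. If (A) is satisfied and*

$$\|(F'_{\hat x})^{-1}B_1-I\|\le\varepsilon,\qquad\|x_1-\hat x\|\le\eta R,$$

*then the iterates (1.1) are well defined and lie in $U$, the operators $B_i^{-1}$ are uniformly bounded, and*

$$\|x_i-\hat x\|\le C\kappa^{i-1}\|x_1-\hat x\|\quad\text{for all } i\in\mathbb N. \tag{3.9}$$

*For affine $F$, every $x_1\in X$ is admissible.*

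**Proof.** Choose $\varepsilon_1\in(\varepsilon,3/4)$ with $\rho(\varepsilon_1)<\kappa$. Every operator of norm at most $\varepsilon_1$ belongs to $\mathcal C(\varepsilon_1,0,4)$. Take $n$ and $\theta$ from Lemma 3.1 for this class. Put $C=3(20/\kappa)^n$, and choose $\eta$ with

$$7C\eta<\theta,\qquad C\eta\le(1-\kappa)(\varepsilon_1-\varepsilon).$$

Suppose that $x_1,\dots,x_i$ are defined and satisfy (3.9). By (3.2) and (3.3), for $j\le i$,

$$\|E_j\|\le\varepsilon+\sum_{\nu<j}\|d_\nu\|\le\varepsilon+\frac{C\eta}{1-\kappa}\le\varepsilon_1 .$$

Hence $B_i$ is invertible with $\|B_i^{-1}\|\le4\|A^{-1}\|$, and

$$\|x_{i+1}-\hat x\|\le\|x_i-\hat x\|+4\|a_i\|\le7\|x_i-\hat x\|.$$

It follows that $x_{i+1}\in U$ and that $\|d_j\|\le\theta$ for $j\le i$.

Divide the first $i$ steps into blocks of length $n$ and fewer than $n$ remaining steps. Lemma 3.1 and (3.4) give $\|a_{i+1}\|\le(20/\kappa)^n\kappa^i\|a_1\|$. By (3.3), this proves (3.9) for $i+1$. ∎

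Let $\|E\|_e$ denote the essential norm of $E$, i.e. its distance from the operators of finite rank. The R-factor can be bounded in terms of this quantity alone.

**Theorem 3.3.** *Let (A) hold. Suppose that the iterates (1.1) are well defined and lie in $U$, that $\sum_i\|x_i-\hat x\|<\infty$, and that $\sup_i\|B_i^{-1}\|<\infty$. (All this is true under the assumptions of Theorem 3.2.) If $\|E_1\|_e<3/4$, then*

$$\limsup_{i\to\infty}\|x_i-\hat x\|^{1/i}\le\rho(\|E_1\|_e).$$

*In particular, if $\|E_1\|_e\le1/3$, then the R-factor is at most $\|E_1\|_e$.*

**Proof.** Let $\varepsilon=\|E_1\|_e$ and $\kappa>\rho(\varepsilon)$. Choose $\varepsilon_1\in(\varepsilon,1)$ with $\rho(\varepsilon_1)<\kappa$. By (3.3) there is an index $k$ with

$$\sum_{j\ge k}\|d_j\|\le\tfrac12(\varepsilon_1-\varepsilon).$$

Since $E_k-E_1$ has finite rank, we can write $E_k=E^0+S$, where $\|E^0\|\le(\varepsilon+\varepsilon_1)/2$ and $S$ has some finite rank $N$. For $i\ge k$, (3.2) gives

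$$E_i=(E^0Q_i+Z_i)+SQ_i,$$

where $Q_i$ is a product of orthogonal projections and $\|Z_i\|\le\sum_{j\ge k}\|d_j\|$.

Thus all $E_i$ with $i\ge k$ lie in one class $\mathcal C(\varepsilon_1,N,M)$. Since $d_i\to0$, Lemma 3.1 yields $\|a_{i+n}\|\le\kappa^n\|a_i\|$ for all large $i$. By (3.3), the R-factor is at most $\kappa$. ∎

**Remark 3.4.** The improvement over (1.2) requires several steps. For affine $F$ and $E_1=-\varepsilon I$, the first step gives equality in (1.2).

**Remark 3.5.** Part of the gain can be read off from the identity behind weak superlinear convergence. For affine $F$, formula (3.15) of [14] states that

$$E_{i+1}E_{i+1}^*=E_iE_i^*-f_i\otimes f_i,\qquad f_i=E_ie_i=a_{i+1}/\|p_i\|.$$

If $\|E_1\|\le\varepsilon<1$, then $\sum_if_i\otimes f_i\le\varepsilon^2I$, and hence $\|\sum\xi_if_i\|^2\le\varepsilon^2\sum\xi_i^2$. Applying this to $p_{i+1}=\|p_i\|f_i-\|p_{i+1}\|f_{i+1}$, we find

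$$\|p_{i+1}\|\le\frac{\varepsilon}{\sqrt{1-\varepsilon^2}}\,\|p_i\| .$$

For $\varepsilon>0$ this factor is smaller than the one in (1.2), but larger than $\rho(\varepsilon)$.

## 4. Lower bounds for the rate of convergence

Consider all methods which satisfy

$$x_{i+1}\in x_1+\operatorname{span}\{B_1^{-1}Fx_1,\dots,B_1^{-1}Fx_i\}. \tag{4.1}$$

Broyden's method is one of them, because the range of $B_i-B_1$ lies in the span of $Fx_2,\dots,Fx_i$. The following bound uses the standard shift construction, cf. [11, 12].

**Theorem 4.1.** *For each $\varepsilon\in(0,1)$ there are an affine $F$ on $\ell_2$ and starting data with $\|E_1\|=\|E_1\|_e=\varepsilon$ such that every method (4.1) satisfies*

$$\|x_i-\hat x\|\ge\varepsilon^{i-1}\|x_1-\hat x\|>0\quad\text{for all } i\in\mathbb N.$$

*Consequently, for $\varepsilon\le1/3$, the largest R-factor of Broyden's method on affine problems with $\|E_1\|\le\varepsilon$ equals $\varepsilon$, and no method (4.1) has a smaller worst-case factor.*

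**Proof.** Let $Z$ be the right shift and $v_1$ the first unit vector. Take

$$Fx=\frac{(I-\varepsilon Z)x-v_1}{1-\varepsilon^2},\qquad B_1=I,\qquad x_1=0 .$$

Then $E_1=\varepsilon(Z-\varepsilon I)(I-\varepsilon Z)^{-1}$. Since $\|(Z-\varepsilon I)u\|=\|(I-\varepsilon Z)u\|$ for all $u$, this is $\varepsilon$ times an isometry.

The root is $\hat x=(1,\varepsilon,\varepsilon^2,\dots)$. By induction, only the first $i-1$ components of $x_i$ can be nonzero, which proves the lower bound. The last assertion follows with Theorem 3.2. ∎

For affine problems the factor $\varepsilon$ can be attained for every $\varepsilon<1$, provided that the bound $\|E_1\|\le\varepsilon$ is known. The iteration $x_{i+1}=x_i-(1-\varepsilon^2)B_1^{-1}Fx_i$ has the error operator $(\varepsilon^2I+E_1)(I+E_1)^{-1}$. Its norm is at most $\varepsilon$, because

$$\varepsilon^2\|u+E_1u\|^2-\|\varepsilon^2u+E_1u\|^2=(1-\varepsilon^2)(\varepsilon^2\|u\|^2-\|E_1u\|^2).$$

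We now show that Broyden's method does not attain this factor for $\varepsilon>1/2$. In our examples the directions $e_i$ form a stationary sequence. The computation (4.3) below is modelled on the treatment of such sequences in Kaczmarz's method by Kwapień and Mycielski [9].

Integrals are taken over the unit circle with respect to normalized arc length. We denote the corresponding norm by $\|\cdot\|_2$ and the orthogonal projection onto the Hardy space $H^2$ by $P$.

**Lemma 4.2.** *Let $\phi$ be continuous on the closed unit disc and analytic inside, with real Taylor coefficients and $\phi(0)=1$. Suppose that $w=2\operatorname{Re}\phi-1\ge0$ on the circle. Let $r>0$ and $0<\varepsilon<1$ be such that*

$$r|\phi(z)|\le\varepsilon|1-rz|\quad\text{whenever } |z|=1 \text{ and } w(z)>0. \tag{4.2}$$

*Then there are an affine $F$ on a real Hilbert space and starting data with $\|E_1\|\le\varepsilon$ such that the iterates (1.1) are well defined and $\|x_i-\hat x\|=r^{i-1}\|x_1-\hat x\|>0$.*

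**Proof.** Let $X$ be the real Hilbert space of functions $f$ on the circle with $f(\bar z)=\overline{f(z)}$ and $\|f\|^2=\int|f|^2w<\infty$. By (4.2) and $|\phi|\ge1/2$, the function $1/(1-rz)$ is bounded where $w>0$. For a real polynomial $f$ put

$$u=P(\bar\phi f),\qquad Ef=\frac{rz}{1-rz}\,u .$$

The function $b=1-1/\phi$ is bounded and analytic in the disc, and $1-|b|^2=w/|\phi|^2$ on the circle. Multiplication by $1/\bar\phi$ preserves $(H^2)^\perp$. Hence $P(u/\bar\phi)=f$, i.e. $P(\bar bu)=u-f$. With (4.2) we obtain

$$\varepsilon^{-2}\|Ef\|^2\le\int|u|^2(1-|b|^2)\le\|u\|_2^2-\|u-f\|_2^2=\int(2\operatorname{Re}\phi-1)|f|^2=\|f\|^2. \tag{4.3}$$

Extend $E$ by continuity to the closure of the polynomials, and by zero on its orthogonal complement. Then $\|E\|\le\varepsilon$.

Let $\phi_k$ be the Taylor coefficients of $\phi$, and define

$$e_i=z^{i-1},\qquad p_i=(rz)^{i-1},\qquad a_i=\frac{(rz)^{i-1}}{1-rz},\qquad f_i=\frac{rz^i}{1-rz}.$$

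We have $\langle e_j,e_i\rangle=\phi_{|i-j|}$. In particular $\|e_i\|=1$ and $f_i=a_{i+1}/\|p_i\|$. The definition of $E$ gives

$$Ee_i=\sum_{j\le i}\langle e_j,e_i\rangle f_j .$$

Hence the operators $E_i=E-\sum_{j<i}f_j\otimes e_j$ satisfy $E_ie_i=f_i$. It follows that

$$E_{i+1}=E_i(I-e_i\otimes e_i),\qquad E_ip_i=a_{i+1},\qquad(I+E_i)p_i=a_i .$$

In particular $\|E_i\|\le\varepsilon<1$. Thus $x_i=-a_i$ and $B_i=I+E_i$ are the sequences generated by (1.1) for $Fx=x$. Finally, $\|a_i\|=r^{i-1}\|a_1\|>0$. ∎

**Theorem 4.3.** *Let $1/2<\varepsilon<1$, and let $r$ be either of the numbers*

$$r_1=\frac{2\varepsilon}{\varepsilon+\sqrt{3(1-\varepsilon^2)}},\qquad r_2=\left(\frac{6\varepsilon}{5}\right)^2 .$$

*There is an affine problem with $\|E_1\|\le\varepsilon$ on which Broyden's method is well defined and $\|x_i-\hat x\|=r^{i-1}\|x_1-\hat x\|>0$. In particular, the R-factor can exceed $\varepsilon$. For $\varepsilon\ge5/6$, convergence can fail from starting points arbitrarily close to $\hat x$.*

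**Proof.** For $0<\tau<1$ let

$$\phi(z)=\frac12+\frac{1-z}{1+z+\Delta(z)},\qquad\Delta(z)=\sqrt{(1-z)^2+4\tau^2z},\qquad\Delta(0)=1 .$$

The zeros of $\Delta^2$ lie on the circle. The denominator of $\phi$ does not vanish, because $(1+z)^2-\Delta^2=4(1-\tau^2)z$ and its value at $0$ is $2$. So $\phi$ has the regularity required in Lemma 4.2, its coefficients are real, and $\phi(0)=1$.

By symmetry it suffices to consider $z=e^{2\mathrm it}$ with $0\le t\le\pi/2$. Put $s=\sin t$. Then

$$\Delta^2=4z(\tau^2-s^2),\qquad|1-rz|^2=(1-r)^2+4rs^2 .$$

For $s\le\tau$ the number $\phi(z)-\frac12$ is purely imaginary, so $w=0$.

For $s>\tau$ put $\sigma=\sqrt{s^2-\tau^2}$. Since $\Delta(-1)>0$, we have $\Delta=-2\mathrm ie^{\mathrm it}\sigma$. Therefore

$$\phi(z)=\frac12+\frac{s(\sigma-\mathrm i\cos t)}{1-\tau^2},\qquad w(z)>0,\qquad|\phi(z)|^2=\frac14+\frac{s^2+s\sigma}{1-\tau^2}.$$

It remains to verify (4.2) for $s>\tau$.

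Let $r=r_1$ and $m=\varepsilon/r$. Then $1/2<r<2$ and $m^2(1-r+r^2)=3/4$, so that

$$2rm^2-1=\frac{(2r-1)(2-r)}{2(1-r+r^2)}>0 .$$

We can therefore choose $\tau$ with $(1-\tau^2)^{-1}=2rm^2$. From $s\sigma\le s^2-\tau^2/2$ we obtain

$$|\phi|^2\le\tfrac34-rm^2+4rm^2s^2=m^2|1-rz|^2,$$

which is (4.2).

Let $r=r_2$ and take $\tau=1/2$. From $s\sigma\le\frac13s^2+\frac34\sigma^2$ we obtain $|\phi|^2\le\frac{25}{9}s^2$. Hence

$$r^2|\phi|^2\le\tfrac{25}{36}\,r\cdot4rs^2\le\varepsilon^2|1-rz|^2 .$$

Lemma 4.2 applies in both cases. For $\varepsilon>1/2$ we have $\varepsilon+\sqrt{3(1-\varepsilon^2)}<2$, so $r_1>\varepsilon$. For $\varepsilon\ge5/6$ we have $r_2\ge1$. Since $F$ is affine, $x_1-\hat x$ may be multiplied by any positive number. ∎

**Remark 4.4.** For $1/3<\varepsilon\le1/2$, the worst-case factor lies between $\varepsilon$ and $\rho(\varepsilon)\le1.044\,\varepsilon$. We do not know whether it equals $\varepsilon$ there. However, Lemma 4.2 cannot supply a counterexample: for $\varepsilon\le1/2$, its hypotheses imply $r\le\varepsilon$.

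To see this, let $0<\zeta<1$ and write $b(\zeta)=-\zeta y$, where $|y|\le1$ by Schwarz's lemma. By (4.2),

$$r^2w\le\varepsilon^2|1-rz|^2(1-|b|^2)$$

on the circle. Divide by $|1-\zeta z|^2$ and integrate. Use Poisson's formula on the left. On the right use $\|v\|_2^2\ge(1-\zeta^2)|v(\zeta)|^2$ for $v=(1-rz)b/(z(1-\zeta z))\in H^2$. This gives

$$r^2\,\frac{1-\zeta y}{1+\zeta y}\le\varepsilon^2\bigl[r^2(1-\zeta^2)+(1-r\zeta)^2(1-y^2)\bigr]. \tag{4.4}$$

The left side exceeds $\frac14r^2[(1-\zeta^2)+\zeta^2(1-y^2)]$. Hence $r\zeta<2\varepsilon|1-r\zeta|$ for all $\zeta\in(0,1)$, and so $r\le2\varepsilon/(1+2\varepsilon)$. This settles the case $\varepsilon=1/2$.

For $\varepsilon<1/2$ we have $r<1/2$, and we can choose $\zeta$ with $r(1+\zeta^2)=\zeta$. Then (4.4) reads

$$\frac{1-\zeta y}{1+\zeta y}\le\varepsilon^2\Bigl[1-\zeta^2+\frac{1-y^2}{\zeta^2}\Bigr].$$

As functions of $y$, the left side is convex and the bracket is concave and positive. With $r^2$ in place of $\varepsilon^2$, the two sides have the same value and derivative at $y=\zeta$. Hence $r\le\varepsilon$.

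## 5. Applications

Let $X$ be a real Hilbert space, $Y_0$ a Banach space, $G:X\to Y_0$ a nonlinear operator and $K\in B(Y_0,X)$. For given $g\in X$ we consider the equation

$$x+KGx=g. \tag{5.1}$$

In [14, Section 4] such equations are treated when $KG'_{\hat x}$ is a Hilbert–Schmidt operator, and the choice $B_1=I$ is justified there when this operator is small. The following result requires no compactness and admits operators of norm larger than one.

**Theorem 5.1.** *Let $G$ have a Lipschitz-continuous Fréchet-derivative near a solution $\hat x$ of (5.1). Suppose that $T=KG'_{\hat x}$ satisfies*

$$\|Tu\|^2\le c\,\langle Tu,u\rangle\quad\text{for all }u\in X, \tag{5.2}$$

*where $0<c<3$. If $B_1=I$ and $x_1$ is sufficiently close to $\hat x$, then Broyden's method converges to $\hat x$. Its R-factor is at most*

$$\rho\bigl(\|T(I+T)^{-1}\|_e\bigr)\le\rho\Bigl(\frac{c}{1+c}\Bigr).$$

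**Proof.** Put $Fx=x+KGx-g$. By (5.2) and the Lax–Milgram lemma, $F'_{\hat x}=I+T$ has a bounded inverse, so (A) holds. We have $E_1=-T(I+T)^{-1}$. Moreover,

$$(1+1/c)\|Tu\|^2\le\langle Tu,u+Tu\rangle\le\|Tu\|\,\|u+Tu\|.$$

Hence $\|E_1\|\le c/(1+c)<3/4$, and Theorems 3.2 and 3.3 apply. ∎

With $\varepsilon=c/(1+c)$, the estimate (1.2) gives the factor $c$ and therefore requires $c<1$.

**Example 5.2.** Let $X=L_2(\mathbb R)$, and let $S$ be the convolution with a nonzero kernel $k\in L_1(\mathbb R)\cap L_2(\mathbb R)$. Let $h:\mathbb R\to\mathbb R$ satisfy $h(0)=0$ and have a bounded, nonnegative, Lipschitz-continuous derivative. Suppose that $\hat x$ solves

$$x+S^*h(Sx)=g .$$

Since $S$ maps $L_2$ boundedly into $L_2\cap L_\infty$, the map $Gx=h(Sx)$ has a Lipschitz-continuous derivative on $L_2$. The operator $T=S^*h'(S\hat x)S$ is self-adjoint and nonnegative, and it satisfies (5.2) with $c=\|S\|^2\sup h'$.

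The function $h'(S\hat x)-h'(0)$ belongs to $L_2$, so $(h'(S\hat x)-h'(0))S$ has a square integrable kernel. Thus $T$ differs from $h'(0)S^*S$ by a Hilbert–Schmidt operator. If $h'(0)>0$, then $T$ is not compact, and the superlinear convergence theorems of [7, 8, 14] do not apply to $B_1=I$.

Put $c_0=h'(0)\|S\|^2$. Then $\|T(I+T)^{-1}\|_e\le c_0/(1+c_0)$. By Theorem 5.1, Broyden's method with $B_1=I$ converges locally whenever $c<3$. If in addition $c_0\le1/2$, its R-factor is at most $c_0/(1+c_0)$.
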